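# REGULAR SUBGRAPHS AND THE LIMIT OF OPTIMAL RELAXATION FOR THE HARD-CORE MODEL AT SMALL FUGACITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $r\ge1$ be the largest degree of a regular subgraph of a graph $G$. We prove that, at every fugacity $\lambda$, continuous-time hard-core Glauber dynamics on some subgraph of $G$ has relaxation time at least $cr\lambda/(1+\lambda)$. Conversely, if $\lambda\le c/r$, then every subgraph has relaxation time at most $2$. Here $c>0$ is absolute. Thus the mixing bound $O_\lambda(n\log(n/\varepsilon))$, known for arbitrary trees at small fugacity, can extend to a subgraph-closed class only if $r$ is bounded on the class. For optimal relaxation time this condition is also sufficient; we do not prove that it suffices for optimal mixing time. The densest such classes have $\Theta(n\log\log n)$ edges. Fixed-time entropy contraction, the main tool for trees, stops strictly earlier: it fails on every subgraph-closed class of unbounded average degree.

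## 1. STATEMENT AND THE REGULAR-SUBGRAPH OBSTRUCTION

The hard-core measure on a finite simple graph $G=(V,E)$ gives each independent set $\sigma$ probability $\mu(\sigma)=\lambda^{|\sigma|}/Z_G(\lambda)$. Put $p=\lambda/(1+\lambda)$. Write $N(v)$ and $N[v]$ for the open and closed neighborhoods, and let
$$F(\sigma)=\{v:\sigma\cap N[v]=\emptyset\}$$
be the set of *free* vertices. With a rate-one clock at each vertex, heat-bath Glauber dynamics has generator
$$Lf(\sigma)=p\sum_{v\in F(\sigma)}\big(f(\sigma+v)-f(\sigma)\big)+(1-p)\sum_{v\in\sigma}\big(f(\sigma-v)-f(\sigma)\big).$$
Let $t_{\rm rel}(G,\lambda)$ be its inverse spectral gap. On $n$ vertices, the discrete-time chain $I+L/n$ has relaxation time $n\,t_{\rm rel}$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

It is proved in [1] that, for $\lambda\le2^{-10}$, all trees satisfy
$$t^{\rm disc}_{\rm mix}(\varepsilon)\le C_\lambda n\big(\log(n+1)+\log(1/\varepsilon)\big),\qquad 0<\varepsilon\le1/4. \tag{1.1}$$
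The range of $\lambda$ does not depend on the degrees. We ask how far beyond trees such a range can exist. The relevant parameter is
$$\operatorname{reg}(G)=\max\{k:\ G\text{ has a nonempty }k\text{-regular subgraph}\}.$$
Subgraphs need not be induced or spanning. Forests are exactly the graphs with $\operatorname{reg}\le1$.

**Theorem 1.1.** *There is an absolute $c>0$ such that the following hold for every graph $G$ with $r=\operatorname{reg}(G)\ge1$.*

*(i) For every $\lambda>0$, some bipartite subgraph $H$ of $G$ has $t_{\rm rel}(H,\lambda)\ge cpr$.*

*(ii) If $0<\lambda\le c/r$, then every subgraph $H$ of $G$ has $t_{\rm rel}(H,\lambda)\le2$.*

So, within $\lambda\le1$, the fugacity up to which all subgraphs of a given graph relax in time $2$ is $1/\operatorname{reg}(G)$, up to absolute constant factors.

**Corollary 1.2.** *For a class $\mathcal C$ closed under taking subgraphs, the following are equivalent.*

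*(a) $\sup_{G\in\mathcal C}\operatorname{reg}(G)<\infty$.*

*(b) $\sup_{G\in\mathcal C}t_{\rm rel}(G,\lambda)\le2$ for all sufficiently small $\lambda>0$.*

*(c) $\sup_{G\in\mathcal C}t_{\rm rel}(G,\lambda)<\infty$ for some $\lambda>0$.*

*These conditions are necessary for (1.1) to hold on $\mathcal C$ at even one fugacity. They force the $n$-vertex members of $\mathcal C$ to have $O(n\log\log n)$ edges, and some class satisfying them attains this order.*

The proof of (1.1) rests on the fact that, on forests of stars, a fixed amount of time removes a fixed fraction of the relative entropy [1, Proposition 3.1]. That estimate has a lower ceiling.

**Theorem 1.3.** *For $\lambda>0$ and $0<\varepsilon<1$ there is $C=C(\lambda,\varepsilon)$ with the following property. Every graph of average degree $k\ge e^C$ has a bipartite subgraph $H$, and an independent set $\sigma$ of $H$, such that the dynamics on $H$ satisfies*
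$$D(\delta_\sigma e^{tL}\,\|\,\mu)\ge(1-\varepsilon)D(\delta_\sigma\,\|\,\mu)\qquad\text{for }0\le t\le\log k-C.$$

Consider the extremal class of Corollary 1.2 at a small fixed fugacity. Its spectral gap is at least $1/2$ under every boundary condition, because a boundary condition only deletes vertices. Nevertheless, on some member with at most $n$ vertices, halving the entropy takes time at least $\log\log\log n-O_\lambda(1)$.

Degree-independent relaxation on trees was proved for $\lambda\le1.3$ in [7] and for $\lambda<e^2$ in [6]. The closest result to (ii) is that of Guo and Zhang [11], who obtain $t_{\rm rel}\le2$ on planar graphs for $\lambda\le1/1443$. They use a star coloring with boundedly many colors, which can exist only when there are $O(n)$ edges. The criteria in terms of adjacency eigenvalues [12, 5, 10] require $\lambda=O(n^{-1/2})$ already on a star. In the other direction, slow mixing on regular bipartite graphs is known under expansion hypotheses [9]. Part (i) has a weaker conclusion but needs no such hypothesis.

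We use three results about regular subgraphs.

* **(R1)** For each $\alpha\ge1$ there is $c(\alpha)>0$ such that a graph with average degree $k$ and maximum degree at most $\alpha k$ has an $s$-regular subgraph for every positive integer $s\le c(\alpha)k$ (Chakraborti, Janzer, Methuku and Montgomery [4, Theorem 1.13]).
* **(R2)** An $n$-vertex graph without an $s$-regular subgraph has $O_s(n\log\log n)$ edges (Janzer and Sudakov [13, Theorem 1.2]).
* **(R3)** For every large $n$ there is an $n$-vertex graph with $\Omega(n\log\log n)$ edges and $\operatorname{reg}\le2$ (Pyber, Rödl and Szemerédi [16]).

Sections 2 and 3 prove the lower bounds. The main work is to show that regular subgraphs are the only obstruction. A Bochner identity reduces this to counting large stars of free vertices. Such a star is short-lived, since a leaf soon becomes occupied. If these stars were common, superposing those seen along different trajectories would produce a regular subgraph of large degree.

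## 2. SLOW RELAXATION INSIDE REGULAR GRAPHS

Let $H$ be $k$-regular and bipartite, with $k\ge1$ and sides $A,B$ of size $m$. The entropy bound of Kahn [14], in the weighted form of Galvin and Tetali [8], states that $Z_H(x)\le(2(1+x)^k-1)^{m/k}$ for all $x>0$. Hence
$$(1+x)^m\le Z_H(x)\le2^{m/k}(1+x)^m. \tag{2.1}$$

**Proposition 2.1.** *Some induced subgraph of $H$ has relaxation time at least $pk/4$.*

*Proof.* Let $T$ be the largest relaxation time of a nonempty induced subgraph. A single vertex shows that $T\ge1$. For $B'\subseteq B$, let $Z(B')$ be the partition function of $H[A\cup B']$, and let $\phi(B')$ be the mean of $Y=|\sigma\cap B'|$ in that model. We claim that
$$\phi(B')\le T\log\frac{Z(B')}{Z(\emptyset)}. \tag{2.2}$$

This is trivial for $B'=\emptyset$. Otherwise let $\sigma_u$ be the occupation indicator of $u$, and put $q_u=\mathbb E\sigma_u=\lambda\,\mathbb P(u\in F(\sigma))\le p$. The Poincaré inequality gives
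$$\sum_{u\in B'}\operatorname{Cov}(Y,\sigma_u)=\operatorname{Var}Y\le Tp\sum_{u\in B'}\mathbb P(u\in F(\sigma))=T(1-p)\sum_{u\in B'}q_u.$$
So some $u\in B'$ has $\operatorname{Cov}(Y,\sigma_u)\le T(1-p)q_u$. Deleting $u$ is the same as conditioning it to be vacant. Therefore
$$\phi(B')-\phi(B'-u)=\frac{\operatorname{Cov}(Y,\sigma_u)}{1-q_u}\le Tq_u\le-T\log(1-q_u)=T\log\frac{Z(B')}{Z(B'-u)}.$$
Induction proves (2.2).

Now $Z(\emptyset)=(1+\lambda)^m$. Applying (2.2) to each side of $H$ and using (2.1), we get
$$\mathbb E_H|\sigma|\le2T(m/k)\log2.$$
On the other hand, Jensen's inequality and (2.1) give
$$2^{-\mathbb E_H|\sigma|}\le\frac{Z_H(\lambda/2)}{Z_H(\lambda)}\le2^{m/k}(1-p/2)^m,$$
so $\mathbb E_H|\sigma|\ge mp/(2\log2)-m/k$. Since $1<(2\log2)^2<2$, the two estimates imply $T\ge pk/2-1$. Adding $T\ge1$ finishes the proof. $\square$

## 3. SLOW ENTROPY DECAY AT LARGE AVERAGE DEGREE

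*Proof of Theorem 1.3.* Take a maximum cut and repeatedly delete vertices of degree less than $k/4$. This leaves a nonempty bipartite graph of minimum degree at least $k/4$. Call its sides $A_0,B_0$, with $|A_0|\ge|B_0|$.

Fix a small $\delta>0$, and require $\delta e^C\ge64$. Put each vertex of $B_0$ in $B$ independently with probability $\delta$. Let $A$ consist of the vertices of $A_0$ with at least $\delta k/8$ neighbors in $B$. By Chebyshev's inequality, a vertex of $A_0$ lies outside $A$ with probability at most $16/(\delta k)\le1/4$. Thus $|A|-|B|/(2\delta)$ has positive mean, and we fix an outcome with $|B|<2\delta|A|$.

Let $H$ be the restriction of the bipartite graph to $A\cup B$, and start from $\sigma=B$. Since $Z_H\le(1+\lambda)^{|A|+|B|}$,
$$D(\delta_B\|\mu)\le|A|\big(\log(1+\lambda)+2\delta\log(1/p)\big). \tag{3.1}$$
A vertex of $A$ cannot become occupied before the clocks of all its neighbors have rung. For $t\le\log k-C$, its occupation probability is therefore at most
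$$(1-e^{-t})^{\delta k/8}\le\zeta:=\exp(-\delta e^C/8).$$
For $J>0$, the bound $Z_H\ge(1+\lambda)^{|A|}$ gives
$$\mathbb E_\mu e^{-J|\sigma\cap A|}\le(1+\lambda e^{-J})^{|A|}(1+\lambda)^{|B|-|A|}.$$
The variational formula for relative entropy now yields
$$D(\delta_Be^{tL}\|\mu)\ge|A|\big((1-2\delta)\log(1+\lambda)-\lambda e^{-J}-J\zeta\big). \tag{3.2}$$
Choose $\delta$ small, then $J$ large, then $C$ large. The ratio of the right sides of (3.2) and (3.1) then exceeds $1-\varepsilon$. $\square$

## 4. PACKING STARS WITHOUT REGULAR SUBGRAPHS

In Sections 4–7, $r\ge1$ and $G$ is any graph with $\operatorname{reg}(G)\le r$. The letter $C$ denotes absolute constants that may change from line to line. Both proofs in this section balance degrees by random sampling, a standard device in this subject; compare [13, Lemma 3.7]. The idea that graphs like those in (R3) obey square-root bounds of this kind appears in [2].

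**Lemma 4.1.** *A subgraph of $G$ with $n'$ vertices and maximum degree at most $\Delta$ has at most $C\sqrt{r\Delta}\,n'$ edges.*

*Proof.* For a bipartite subgraph with sides $U,S$, with $e\ge1$ edges and maximum degree $\Delta$, put $Q=e^2/(\Delta|U||S|)$. By taking a maximum cut, it suffices to show $Q\le Cr$. Choose a subgraph maximizing $Q$.

Call a vertex heavy if its degree exceeds $\Delta/16$. By maximality, at most $e/4$ edges have no heavy endpoint. So on one side, say $S$, the set $S_1$ of heavy vertices meets at least $e/3$ edges. Maximality, applied to the sides $U,S_1$, gives $|S_1|\ge|S|/9$. Hence $e\ge\Delta|S|/144$.

Every vertex of $U$ has degree at least $a=\lceil e/(2|U|)\rceil$, since otherwise its deletion would increase $Q$. Note that
$$Q\le e/|U|\le2a,\qquad |S|\le288a|U|/\Delta.$$
Keep exactly $a$ edges at each vertex of $U$. Then keep each vertex of $U$ independently with probability $a/\Delta$. Finally, delete the edges at every vertex of $S$ whose degree still exceeds $4a$. By Markov's inequality, an edge present before this last step survives it with conditional probability at least $1/2$.

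The expected number of remaining edges is at least $a^2|U|/(2\Delta)$, and the expected number of vertices is at most $289a|U|/\Delta$. Some outcome therefore has average degree at least $a/289$ and maximum degree at most $4a$. By (R1), $a\le Cr$. $\square$

A *star* is a pair $(u,\Lambda)$ with $\Lambda\subseteq N(u)$. Its center is $u$, and its leaves are the elements of $\Lambda$. Leaves may be adjacent to each other.

**Lemma 4.2** (Fractional packing). *There is an absolute $C_1$ with the following property. Let $S\subseteq V$, let $M\ge2$, and let $a\ge C_1r(\log_2M)^2$ be an integer. Give nonnegative weights to stars $(u,\Lambda)$ with $\Lambda\subseteq S$ and $|\Lambda|=a$. Suppose that the stars with any given center have total weight at most $1$, and that those with any given leaf have total weight at most $Ma$. Then the total weight $W$ satisfies*
$$aW\le C_1r|S|.$$

*Proof.* Assume $W>0$. The *load* of $v\in S$ is the weight of the stars having $v$ as a leaf. The loads sum to $aW$. For $m\in\{1,2,4,\dots\}$, let $S_m$ be the set of vertices with load in $(m/2,m]$, and let $\varphi_maW$ be its total load. Then $|S_m|\le2aW/m$. With $k=\min(a,m)$, we claim that
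$$\varphi_m\le C\sqrt{r/k}. \tag{4.1}$$

Let each center independently select at most one of its stars, choosing each with probability $k/m$ times its weight. Independently, mark each vertex of $S_m$ with probability $k/a$. Draw an arc from the center of every selected star to each of its marked leaves. The expected number of arcs is $\varphi_mk^2W/m$.

Given that an arc $u\to v$ is present, the expected number of other arcs leaving $u$ or entering $v$ is at most $2k$. Retain the arc if this number is at most $4k$, which has conditional probability at least $1/2$. The retained arcs define a subgraph of $G$ with maximum degree at most $10k$ and at least half as many edges as retained arcs. Its vertices are selected centers or marked vertices, so their expected number is at most $3kW/m$. Taking expectations in Lemma 4.1 gives
$$\frac{\varphi_mk^2W}{4m}\le C\sqrt{10rk}\,\frac{3kW}{m},$$
which is (4.1).

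Only $m<2Ma$ can contribute. For any $C'\ge1$, summing (4.1) gives
$$\sum_{m>C'r}\varphi_m\le C/\sqrt{C'}+C\sqrt{r/a}\,\log_2M.$$
This is at most $1/2$ when $C'$ and $C_1$ are large. All other vertices have load at most $C'r$. Hence $aW/2\le C'r|S|$, and we take $C_1\ge2C'$. $\square$

## 5. FROM THE SPECTRAL GAP TO A SUM OVER STARS

A *field* $b$ assigns a real number $b_v(\sigma)$ to every pair with $v\in F(\sigma)$. With $\sigma\sim\mu$ and $F=F(\sigma)$, define
$$\|b\|^2=\mathbb E\sum_{v\in F}b_v^2,\qquad
\mathcal E(b)=\lambda\,\mathbb E\sum_{v\in F}\ \sum_{w\in F\setminus N[v]}\big(b_v(\sigma+w)-b_v(\sigma)\big)^2.$$
The inner product of this norm is $\langle\cdot,\cdot\rangle$. The next identity is of the Bochner type developed in [3] and used for the hard-core model in [10].

**Lemma 5.1.** *If $(1+\lambda)Lf=-\gamma f$ and $b_v(\sigma)=f(\sigma+v)-f(\sigma)$, then*
$$\gamma\|b\|^2=\mathcal E(b)+(1+\lambda)\|b\|^2+2\lambda\,\mathbb E\sum_{uv\in E(G[F])}b_ub_v. \tag{5.1}$$

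*Proof.* The generator $\mathcal G=(1+\lambda)L$ has birth rate $\lambda$ and death rate $1$. The configurations in which $v$ is free are the independent sets of $G-N[v]$. Let $\mathcal G^v$ be the corresponding generator on that graph. For $v\in F(\sigma)$, subtraction gives
$$\mathcal Gf(\sigma+v)-\mathcal Gf(\sigma)=\mathcal G^vb_v(\sigma)-(1+\lambda)b_v(\sigma)-\lambda\sum_{u\in N(v)\cap F}b_u(\sigma).$$
Multiply by $-\mu(\sigma)b_v(\sigma)$ and sum over $\sigma$ and $v$. $\square$

The last term of (5.1) cannot be controlled one configuration at a time, because $G[F]$ may contain arbitrarily large stars. We separate those stars out.

Until the end of Section 7, assume $\lambda r\le c_0$, where $c_0\le1/8$ is a sufficiently small absolute constant. No constant $C$ will depend on $c_0$. Put
$$d=\lfloor1/(4\lambda)\rfloor,\qquad d_\ell=2^\ell d,\qquad\text{so that }\tfrac18\le\lambda d\le\tfrac14.$$
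Fix a field $b\ge0$.

For each $\sigma$, peel the graph $G[F(\sigma)]$ in stages, with $\ell$ decreasing from a large value to $0$. At the start of stage $\ell$ the current graph has maximum degree at most $2d_\ell$. Visit its vertices in a fixed order. If $u$ has current degree greater than $d_\ell$, do the following.

* Record the star $(u,\Lambda)$ formed by its $d_\ell$ current neighbors with the largest values of $b$, breaking ties by the fixed order. Put $m_{u,\ell}=\min_{v\in\Lambda}b_v$.
* Delete the other current edges at $u$, and say that they are *assigned to $u$*.

If no star is recorded, put $m_{u,\ell}=0$. Define a field $y$ by
$$y_u=\sum_{\ell\ge0}d_\ell m_{u,\ell}.$$

In stage $\ell$, each vertex is the center of at most one recorded star and a leaf of at most $2d_\ell$ of them. At most $d_\ell$ edges $uv$ are assigned to $u$ in that stage, and each has $b_v\le m_{u,\ell}$. Consequently
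$$\sum_{v:\,uv\text{ assigned to }u}b_v\le y_u,\qquad\sum_{v:\,uv\text{ assigned to }u}b_v^2\le y_u^2/d. \tag{5.2}$$
The unassigned edges form a graph of maximum degree at most $d$. Thus
$$2\lambda\,\mathbb E\sum_{uv\in E(G[F])}b_ub_v\le\tfrac14\|b\|^2+2\lambda\|b\|\,\|y\|. \tag{5.3}$$

It remains to bound $\|y\|$. If $y_u>0$, let $\ell_u$ be the largest index such that $\sum_{i\ge\ell_u}d_im_{u,i}\ge y_u/2$. A star recorded at $u$ in a stage $\ell\le\ell_u$, with $m_{u,\ell}>0$, is given the *type* $(\beta,\kappa,\ell)$ defined by
$$\beta\in2^{\mathbb Z},\qquad\beta\le m_{u,\ell}<2\beta,\qquad\kappa=\min\{\ell_u-\ell,\lfloor\ell/8\rfloor\}.$$
In particular $\ell\ge8\kappa$. Let $\mathcal N(\beta,\kappa,\ell)$ be the expected number of stars of this type. For given $\beta,\kappa$, write
$$K=2^{\kappa+1},\qquad\psi(x)=\min\{1,Kx/\beta\}.$$

**Lemma 5.2.** *We have*
$$\|y\|^2\le C\sum_{\beta,\kappa,\ell}2^{\kappa/4}\beta^2d_\ell^2\,\mathcal N(\beta,\kappa,\ell). \tag{5.4}$$
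*Moreover, the center $u$ of a star of type $(\beta,\kappa,\ell)$ satisfies*
$$\sum_{w\in N(u)\cap F}\psi(b_w)\ge2^{\kappa-1}d_\ell. \tag{5.5}$$

*Proof.* The maximality of $\ell_u$ gives $y_u\le2\sum_{\ell\le\ell_u}d_\ell m_{u,\ell}$. For fixed $u$, the sum of $2^{-\kappa/4}$ over $\ell\le\ell_u$ is bounded by two geometric series. Cauchy–Schwarz proves (5.4).

List the values of $b$ on $N(u)\cap F$ in decreasing order. If a star is recorded at $u$ in stage $i$, the entries in positions $(d_i/2,d_i]$ are at least $m_{u,i}$. These ranges are disjoint, so the left side of (5.5) is at least
$$\frac12\sum_{i\ge\ell_u}\min\Big\{d_i,\frac{Kd_im_{u,i}}\beta\Big\}\ge\frac12\min\Big\{2^\kappa d_\ell,\frac{Ky_u}{2\beta}\Big\}.$$
Since $y_u\ge d_\ell\beta$, this proves (5.5). $\square$

## 6. FINITE-TIME ESTIMATES FOR AN AUXILIARY CHAIN

Fix $\beta$ and $\kappa$. Let $X_t$ be the chain on independent sets which, for $w\in F(\sigma)$, jumps
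$$\sigma\to\sigma+w\ \text{ at rate }\lambda\psi(b_w(\sigma)),\qquad\sigma+w\to\sigma\ \text{ at rate }\psi(b_w(\sigma)).$$
It is reversible for $\mu$. Irreducibility will not be needed. Put
$$\mathcal D=\{(\sigma,v):v\in F(\sigma),\ b_v(\sigma)>\beta/2\}.$$
On $\mathcal D$ we have $\psi(b_v)=1$. Say that $v$ *survives until $\tau$* if $(X_t,v)\in\mathcal D$ for all $t\le\tau$.

**Lemma 6.1** (A given center is rarely seen). *Let $j\ge0$ and $0<\theta\le1$. Let $\tau$ be uniform on $[2^{-j},2^{1-j}]$ and independent of the chain. For any initial state and any vertex $u$, consider the event that $u$ is the center of a star of type $(\beta,\kappa,\ell)$ in $X_\tau$ and at least $\theta d_\ell$ leaves of this star survive until $\tau$. Its probability is at most*
$$\min\big\{48\cdot2^{j-\ell-\kappa},\ \exp(-\theta2^{\ell-j}/16)\big\}. \tag{6.1}$$

*Proof.* If $u$ is not free, at most one transition can make it free, and that transition has rate at most $1$. If $u$ is the center of a star of the given type, then by (5.5) it ceases to be free at rate at least $2^{\kappa+\ell}/16$. Dynkin's formula for $\mathbf 1\{u\in F(X_t)\}$ therefore gives
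$$\frac{2^{\kappa+\ell}}{16}\int_0^{2^{1-j}}\mathbb P(u\text{ is such a center in }X_t)\,dt\le1+2^{1-j}\le3.$$
This proves the first bound.

For the second, fix $\tau$. Let $n_t=|X_t\cap N(u)|$, let $I_t$ be the total birth rate in $N(u)$, and put $z_t=1-e^{t-\tau}$. The total death rate in $N(u)$ is at most $n_t$, and $z_t'=-(1-z_t)$. Thus the drift of $z_t^{n_t}$ is at most $-(1-z_t)I_tz_t^{n_t}$. It follows that
$$z_t^{n_t}\exp\Big(\int_0^t(1-z_s)I_s\,ds\Big),\qquad0\le t\le\tau,$$
is a nonnegative supermartingale with initial value at most $1$; here $0^0=1$. On the event in question, $n_\tau=0$ and $I_t\ge\lambda\theta d_\ell$ throughout. The event therefore has probability at most $\exp(-\lambda\theta d_\ell(1-e^{-\tau}))$. Finally, $\lambda d_\ell\ge2^\ell/8$ and $1-e^{-\tau}\ge2^{-j-1}$. $\square$

On fields supported in $\mathcal D$, define the killed semigroup
$$(P_tg)_v(\sigma)=\mathbb E_\sigma\big[g_v(X_t);\ v\text{ survives until }t\big].$$
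By reversibility, $P_t=e^{-t\mathcal L}$ for a self-adjoint $\mathcal L\succeq0$. Its quadratic form is the sum over $v$ of the Dirichlet form of $X$ at $g_v$, with $g_v$ extended by zero. Separating the transitions at vertices of $N[v]$ from the others gives
$$\mathcal L=\mathcal L_0+\rho,\qquad0\le\langle g,\mathcal L_0g\rangle\le\mathcal E(g),\qquad\rho_v=\lambda\sum_{w\in N[v]\cap F}\psi(b_w), \tag{6.2}$$
where $\rho$ acts by multiplication.

We use Maz'ya's dyadic truncation. Put
$$h=h^\beta=\min\{1,(2b/\beta-1)_+\},\qquad A_j=\big\|\min\{1,2^{-j}\mathcal L\}\,h\big\|^2,$$
where the second minimum is defined by spectral calculus. The field $h$ is supported in $\mathcal D$. It equals $1$ on the leaves of every star of type $(\beta,\kappa,\ell)$. The numbers $A_j$ depend on $\beta$ and $\kappa$, but not on $\ell$.

**Lemma 6.2** (Total energy). *For every $\kappa\ge0$,*
$$\sum_\beta\beta^2\Big(\|h\|^2+\sum_{j\ge4\kappa}2^jA_j\Big)\le C\Big(\|b\|^2+\mathcal E(b)+\frac\lambda d\|y\|^2\Big). \tag{6.3}$$

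*Proof.* Write $\rho'=\min\{\rho,K^2\}$, $\rho''=\rho-\rho'$ and $\mathcal L''=\mathcal L_0+\rho''$. For $\omega\ge0$, summing geometric series shows that
$$\sum_{j\ge4\kappa}2^j\min\{1,2^{-j}\omega\}^2\le\frac{8\omega^2}{\omega+2^{4\kappa}}.$$
Since $0\preceq\mathcal L''\preceq\mathcal L$, the operator $(\mathcal L+2^{4\kappa})^{-1/2}(\mathcal L'')^{1/2}$ is a contraction. Using $\mathcal Lh=\mathcal L''h+\rho'h$, we obtain
$$\begin{aligned}
\sum_{j\ge4\kappa}2^jA_j&\le8\big\|(\mathcal L+2^{4\kappa})^{-1/2}\mathcal Lh\big\|^2\\
&\le16\langle h,\mathcal L''h\rangle+16\cdot2^{-4\kappa}K^4\|h\|^2\\
&\le16\,\mathcal E(h)+16\langle h,\rho''h\rangle+256\|h\|^2.
\end{aligned}$$
Each $h^\beta$ is a nondecreasing function of $b$, and $\sum_\beta\beta h^\beta=2b$. Hence
$$\sum_\beta\beta^2\|h\|^2\le4\|b\|^2,\qquad\sum_\beta\beta^2\mathcal E(h)\le4\mathcal E(b).$$

It remains to treat $\rho''$. Let $o_v$ be the number of edges $vw$ assigned to the other endpoint $w$. Split the sum defining $\rho_v$ into the term $w=v$, the unassigned edges, the edges assigned to $v$, and the rest. By (5.2),
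$$\rho_v\le\lambda(1+d)+\lambda Ky_v/\beta+\lambda o_v.$$
The first term is at most $1/2$. The second is at most $K^2/4$ when $y_v\le Kd\beta$. Therefore
$$\rho''_v\le\lambda K(y_v/\beta)\,\mathbf 1\{\beta<y_v/(Kd)\}+\lambda o_v.$$
Also $h_v\le\mathbf 1\{\beta<2b_v\}$. Summing over dyadic $\beta$ gives
$$\sum_\beta\beta^2\langle h,\rho''h\rangle\le\mathbb E\sum_{v\in F}\Big(\frac{2\lambda y_v^2}d+6\lambda o_vb_v^2\Big)\le\frac{8\lambda}d\|y\|^2,$$
where the last step is the second inequality of (5.2). $\square$

## 7. COUNTING STARS ONE TIME SCALE AT A TIME

**Lemma 7.1.** *For every type $(\beta,\kappa,\ell)$,*
$$d_\ell^2\,\mathcal N(\beta,\kappa,\ell)\le Crd\,2^{-\kappa/2}\Big(2^{-\ell/4}\|h\|^2+\sum_{j\ge4\kappa}2^{-|j-\ell|/4}\,2^jA_j\Big). \tag{7.1}$$

*Proof.* All recorded stars in this proof have the given type.

*Decomposition.* Put $j_0=\lceil\ell/2\rceil$ and $j_1=\ell+\kappa$, so that $4\kappa\le j_0\le j_1$. Writing $s=2^{-j}$, define
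$$R_j=\frac1s\int_s^{2s}P_\tau\,d\tau,\qquad\text{so that}\qquad R_{j-1}=\tfrac12R_j(P_s+P_{2s}).$$
Set $g_{j_0}=h$, set $g_j=h-\frac12(P_s+P_{2s})h$ for $j_0<j\le j_1$, and set $g_*=h-R_{j_1}h$. Telescoping gives
$$h=g_*+\sum_{j=j_0}^{j_1}R_jg_j.$$
The fields $g_*$ and $g_j$ take values in $[-1,1]$. Spectral calculus gives $\|g_*\|^2\le4A_{j_1}$, and $\|g_j\|^2\le4A_j$ for $j>j_0$.

Let $\theta_j=\frac1{30}(1+|j-\ell|)^{-2}$, so that $\sum_j3\theta_j<1/2$. Since $h=1$ on its leaves, every recorded star satisfies at least one of the conditions
$$(*)\quad\operatorname*{avg}_{v\in\Lambda}|(g_*)_v|\ge\tfrac12,\qquad\qquad(j)\quad\operatorname*{avg}_{v\in\Lambda}|(R_jg_j)_v|\ge3\theta_j,\quad j_0\le j\le j_1.$$
Let $\mathcal N_*$ and $\mathcal N_j$ be the expected numbers of stars satisfying them.

*Condition $(*)$.* Such a star has at least $a=\lceil d_\ell/4\rceil$ leaves in $S=\{v:|(g_*)_v(\sigma)|\ge1/4\}$. Trim it to $a$ such leaves. For each $\sigma$, apply Lemma 4.2 with unit weights and $M=8$. Its hypothesis on $a$ holds because $d\ge r/(8c_0)$. Since $\mathbb E|S|\le16\|g_*\|^2$,
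$$\mathcal N_*\le CrA_{j_1}/d_\ell. \tag{7.2}$$

*Condition $(j)$.* Abbreviate $g=g_j$ and $\theta=\theta_j$, and put
$$a=\lceil\theta d_\ell\rceil,\qquad S(\sigma)=\{v:|g_v(\sigma)|\ge\theta\}.$$
Let $\tau$ be as in Lemma 6.1. Suppose that a star of $\sigma$ satisfies $(j)$, and start the chain at $\sigma$. The average over its leaves of $|g_v(X_\tau)|\mathbf 1\{v\text{ survives until }\tau\}$ lies in $[0,1]$ and has mean at least $3\theta$. With probability at least $\theta$, this average is at least $2\theta$. In that case at least $a$ leaves survive and belong to $S(X_\tau)$.

Now start from $\mu$ and reverse time on $[0,\tau]$. Survival is unaffected by the reversal, so
$$\theta\,\mathcal N_j\le\mathbb E_{\sigma\sim\mu}W(\sigma). \tag{7.3}$$
Here $W(\sigma)$ is the expected number, given $X_0=\sigma$, of stars of $X_\tau$ having at least $a$ surviving leaves in the fixed set $S(\sigma)$.

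Fix $\sigma$, and trim each of these stars to $a$ such leaves by a fixed rule. Give every possible trimmed star a weight equal to the probability that it is produced. The total weight is $W(\sigma)$, and each leaf carries weight at most $2d_\ell\le2a/\theta$. By Lemma 6.1, each center carries weight at most
$$\eta_j=\min\{1,\ C_2\,2^{-\kappa/2}\chi_j\},\qquad\chi_j=\begin{cases}2^{(j-\ell)/2},&j\ge\ell,\\ 8^{\,j-\ell},&j<\ell,\end{cases}$$
for an absolute $C_2\ge1$. For $j\ge\ell$, this follows by applying $\min\{1,x\}\le\sqrt x$ to the first bound in (6.1). For $j<\ell$, take the geometric mean of the two bounds.

Apply Lemma 4.2 to the weights divided by $\eta_j$, with $M=2/(\theta\eta_j)$. Since $|j-\ell|\le\ell$ and $\kappa\le\ell$,
$$\log_2M\le C(1+\ell),\qquad a\ge\frac{2^\ell}{30(1+\ell)^2}\cdot\frac r{8c_0}.$$
As $2^\ell/(1+\ell)^4$ is bounded below, one small $c_0$ ensures $a\ge C_1r(\log_2M)^2$ for all $\ell$. We conclude that $W(\sigma)\le C_1r\eta_j|S(\sigma)|/a$. Together with (7.3) and $\mathbb E|S(\sigma)|\le\|g\|^2/\theta^2$, this gives
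$$\mathcal N_j\le C_1r\,\eta_j\theta_j^{-4}\|g_j\|^2/d_\ell. \tag{7.4}$$

*Summation.* Multiply (7.2) and (7.4) by $d_\ell^2$. Apart from the common factor $Crd$, the coefficients satisfy
$$\begin{aligned}
2^\ell&\le2^{-\kappa/2}\,2^{-|j_1-\ell|/4}\,2^{j_1},\\
2^\ell\eta_j\theta_j^{-4}&\le C2^{-\kappa/2}\,2^{-|j-\ell|/4}\,2^j\qquad(j_0<j\le j_1),\\
2^\ell\eta_{j_0}\theta_{j_0}^{-4}&\le C2^{-\kappa/2}\,2^\ell8^{-\ell/2}(1+\ell)^8\le C2^{-\kappa/2}\,2^{-\ell/4}.
\end{aligned}$$
These multiply $A_{j_1}$, $A_j$ and $\|h\|^2$, respectively. Adding the terms proves (7.1). $\square$

**Proposition 7.2** (A Hardy inequality for free edges). *If $\lambda r\le c_0$, then every field $b\ge0$ satisfies*
$$2\lambda\,\mathbb E\sum_{uv\in E(G[F])}b_ub_v\le\tfrac12\big(\|b\|^2+\mathcal E(b)\big). \tag{7.5}$$

*Proof.* Insert (7.1) in (5.4). Sum first over $\ell$, then over $\beta$ using (6.3), and finally over $\kappa$, where a factor $2^{-\kappa/4}$ remains. The result is
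$$\|y\|^2\le Crd\big(\|b\|^2+\mathcal E(b)\big)+C\lambda r\|y\|^2.$$
The state space is finite, so $\|y\|<\infty$. For small $c_0$, the last term can be absorbed on the left. Since $\lambda d\le1/4$, it follows that
$$2\lambda\|b\|\,\|y\|\le C\sqrt{\lambda r}\,\big(\|b\|^2+\mathcal E(b)\big).$$
Decrease $c_0$ so that $C\sqrt{c_0}\le1/4$, and apply (5.3). $\square$

## 8. THE ORIGINAL CHAIN AND SUBGRAPH-CLOSED CLASSES

*Proof of Theorem 1.1.* A maximum cut of an $r$-regular subgraph has average degree at least $r/2$ and maximum degree at most $r$. It contains a $k$-regular bipartite subgraph with $k\ge\max\{1,c'r\}$, for an absolute $c'>0$. This follows from (R1) when $r$ is large, and by taking one edge otherwise. Proposition 2.1 now gives (i).

For (ii), every subgraph $H$ has $\operatorname{reg}(H)\le r$, so Sections 4–7 apply to it. Let $f$ be a nonconstant eigenfunction, and let $\gamma$ and $b$ be as in Lemma 5.1. Then $b\ne0$. Apply (7.5) to $|b|$, noting that $\mathcal E(|b|)\le\mathcal E(b)$. By (5.1), $\gamma\ge1/2+\lambda$. Every nonzero eigenvalue of $-L$ is therefore at least $(1/2+\lambda)/(1+\lambda)\ge1/2$. $\square$

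*Proof of Corollary 1.2.* Edgeless graphs have $t_{\rm rel}=1$. Part (ii) therefore shows that (a) implies (b). Clearly (b) implies (c), and part (i) shows that (c) implies (a).

The standard eigenvalue bound [15, Theorem 12.5] gives
$$t^{\rm disc}_{\rm mix}(\varepsilon)\ge(n\,t_{\rm rel}-1)\log\frac1{2\varepsilon}.$$
If (1.1) holds, letting $\varepsilon\to0$ yields $t_{\rm rel}\le C_\lambda+1$, which is (c).

The upper bound on the number of edges follows from (a) and (R2). The graphs in (R3), together with all their subgraphs, form a class with $\operatorname{reg}\le2$ that attains it. $\square$

## 9. WHAT THIS SAYS ABOUT THE TREE THEOREM

The limits found here are different for the two estimates. Fixed-time entropy contraction cannot hold on a subgraph-closed class with superlinearly many edges. In the example of Section 3, a few occupied vertices block most of the graph many times over, and little entropy is lost until nearly all of them have been updated. The spectral gap survives this effect. It remains uniform exactly as long as regular subgraphs have bounded degree, which permits $n\log\log n$ edges and no larger order.

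The status of (1.1) between these two limits is not settled here. For $\lambda\le c/r$, Theorem 1.1(ii) and the bound $\mu(\sigma)\ge p^n$ give only
$$t^{\rm disc}_{\rm mix}(\varepsilon)=O\big(n^2\log(1/\lambda)+n\log(1/\varepsilon)\big).$$
By Theorem 1.3, a proof of (1.1) for all classes with bounded $\operatorname{reg}$ could not proceed through uniform fixed-time entropy contraction of the dynamics.

Finally, we have not computed $c$, so we claim no improvement of the numerical ranges known for trees or planar graphs. Part (i) locates the threshold in $\lambda$ up to a constant factor, but its linear growth in $r$ above that threshold is not claimed to be sharp.
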